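# A Single Markovian Gain for All Martingale-Difference Noise: Horizon-Independent Guarantees for Risk-Constrained Steering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Gaussian noise, an optimal history-affine policy for chance-constrained covariance steering can be replaced without loss by a Markovian one. The replacement is computed from covariances. *What survives when the noise is heavy-tailed, dependent, or unknown?* We consider a linear time-varying plant with $n$ states and $m$ inputs, subject to two-sided constraints about a nominal trajectory that involve every input direction at every step. We prove that one sequence of linear-quadratic gains, chosen without knowledge of the noise, keeps the largest normalized risk within a factor $2+(2n+\sqrt m)^2$ of that of every causal policy. This holds at every horizon, for every martingale-difference noise, and for a class of risk measures containing the $L^p$ norms, conditional value-at-risk, and the worst case, provided all constraints use the same measure. Against history-affine policies, the same factor holds for exact chance constraints under independent symmetric $\alpha$-stable noise with $1\le\alpha\le2$. For $\alpha<1$, no horizon-independent factor exists. For stabilizable time-invariant plants with all states and inputs constrained, a static gain suffices, and the order $n^2$ is optimal among static gains. The weights come from a fixed-point theorem. They are easy to certify, but we give no polynomial-time method for finding them.

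## I. Introduction

Chance-constrained steering is usually solved over history-affine policies, because the problem is then convex [2], [3]. Kumagai and Oguri [1] showed that, for Gaussian noise, the optimum makes no use of this memory. Regressing the optimal control on the current state gives a Markovian affine policy with the same trajectories. Their theorem extends earlier results for unconstrained steering [4] and for quadratic constraints [5].

These arguments require the covariance to be known and to determine the risk. Outside that setting, memory can help. With bounded disturbances, the optimal linear state-feedback controller may have arbitrarily high order [6], and nonlinear controllers can beat all linear ones [7]. Affine policies are known to be optimal for certain scalar problems [8] and for structured distributionally robust problems [10], and they have approximation guarantees in two-stage problems [9]. In each of these results, the policy is designed for a specified uncertainty model.

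Two questions remain for a designer who does not trust the Gaussian model. The first is whether the loss from discarding the history grows with the horizon. The second is how much must be known about the noise to keep that loss bounded.

We show that the loss is bounded by the plant dimensions alone, and that nothing needs to be known beyond the noise being conditionally centered. The gain is fixed first. The noise law, the risk measure, and the competing policy are chosen afterward, and the competitor may be nonlinear, randomized, and history-dependent. To our knowledge, no guarantee with this order of quantifiers has been published for constrained control.

The proof draws on three earlier ideas. Lemma 1 is the classical orthogonality principle of linear-quadratic control [11], applied to a residual like the one studied in [1]. Lemma 2 is a time-varying form of the Boyd–Doyle bound on the peak gain [12]. The step from such a bound to a demand-independent solution is modeled on oblivious routing, where the localization theorem of [13] is used in [14] to build a mixture of electrical flows. A mixture of feedback laws would need memory, so we obtain a single law by a fixed-point argument.

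**Summary of Contributions:**

- We show that one Markovian gain sequence is within a horizon-independent factor of every causal policy, for all martingale-difference noises and any common admissible risk measure (Theorem 1).
- For exact chance constraints under independent symmetric $\alpha$-stable noise, we show that the price of Markovian over history-affine feedback is bounded in the horizon exactly when $\alpha\ge1$. It is unbounded in $n$ for every $\alpha\in[1,2)$ (Corollary 1, Proposition 2).
- For time-invariant plants and static gains with $m\le n$, we show that the best worst-case factor is $\Theta(n^2)$ (Theorems 2 and 3). For time-varying gains, a factor $\Omega(n)$ is necessary (Proposition 1).
- We extend the result to output feedback and to moments of the total control effort.

*Notation:* $|\cdot|$ is the Euclidean norm. $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\|\cdot\|_1$ is the sum of absolute entries. We set $\operatorname{sgn}0=1$. The set $\Delta$ consists of all $\lambda\in\mathbb R^q$ with positive entries summing to one.

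## II. Problem Description

Fix a nominal trajectory, and let $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$ be the deviations from it:

$$
x_0=w_0,\qquad x_{k+1}=A_kx_k+B_ku_k+w_{k+1},\qquad k=0,\dots,N-1. \tag{1}
$$

There are $q$ constrained outputs. Output $i$ is a scalar or vector evaluated at time $k_i\in\{0,\dots,N\}$:

$$
y_i=C_ix_{k_i}+D_iu_{k_i}, \tag{2}
$$

where the second term is absent if $k_i=N$. Each output has been divided by its available margin, so that its allowed size is one.

**Assumption 1.** For every $k<N$, $\sum_{i:k_i=k}D_i^\top D_i\succ0$.

This holds whenever every actuator has a limit.

### A. Noise and Risk

A *martingale-difference noise* is an integrable sequence $w_k$, adapted to a filtration $\mathcal F_k$, with $\mathbb E[w_{k+1}\mid\mathcal F_k]=0$. It need not be independent, symmetric, or of finite variance.

**Definition 1 (Admissible risk measure).** A map $\rho$ from nonnegative random variables to $[0,\infty]$ is *admissible* if it is monotone and

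$$
\rho\Big(\sum_l a_lZ_l\Big)\le\sum_l a_l\rho(Z_l),\qquad \rho(\mathbb E[Z\mid\mathcal G])\le\rho(Z)
$$

for all countable sums with $a_l\ge0$ and all sub-$\sigma$-algebras $\mathcal G$.

The $L^p$ norms, $1\le p\le\infty$, and conditional value-at-risk at any level are admissible. The constraints are

$$
\rho(|y_i|)\le1,\qquad i=1,\dots,q. \tag{3}
$$

### B. Controllers

A *causal policy* is any integrable process $u_k$ adapted to $\mathcal F_k$. A *history-affine* policy has the form $u_k=\sum_{t\le k}K_{k,t}x_t$, and a *Markovian* policy has the form

$$
u_k=H_kx_k. \tag{4}
$$

Feedforward terms are part of the nominal trajectory. A superscript $M$ marks signals generated by (4), and unmarked signals belong to the competing policy. Both are driven by the same noise.

Since (4) is linear, the bound $\max_i\rho(|y_i^M|)\le\kappa$ means that it satisfies (3) when the noise is multiplied by $1/\kappa$.

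## III. Markovian Gain Construction and Comparison

### A. Markovian Gain Construction

Algorithm 1 takes positive weights $\lambda_i$ and returns the regulator for the cost $\sum_i\lambda_i|y_i|^2$. It also returns a number that will bound the loss against every competitor.

> **Algorithm 1: Gain and Certificate**
>
> **Input:** weights $\lambda_1,\dots,\lambda_q>0$.
>
> 1. Set $P_N=\sum_{i:k_i=N}\lambda_iC_i^\top C_i$. For $k=N-1,\dots,0$, with sums over $\{i:k_i=k\}$, set
> $$
> \begin{aligned}
> R_k&=\textstyle\sum\lambda_iD_i^\top D_i+B_k^\top P_{k+1}B_k,\\
> H_k&=-R_k^{-1}\big(\textstyle\sum\lambda_iD_i^\top C_i+B_k^\top P_{k+1}A_k\big),\\
> P_k&=\textstyle\sum\lambda_iC_i^\top C_i+A_k^\top P_{k+1}A_k-H_k^\top R_kH_k.
> \end{aligned}
> $$
> 2. Let $\Theta_{it}$ be the matrix that maps $e_t$ to $y_i$ in (1)–(2) when $w=0$ and $u_k=H_kx_k+R_k^{-1/2}e_k$.
> 3. Set
> $$
> f_i(\lambda)=1+\sum_{t}\|\Theta_{it}\|\sum_j\lambda_j\|\Theta_{jt}\|. \tag{5}
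> $$
>
> **Output:** gains $H_k$ and certificate $\max_if_i(\lambda)$.

The matrices $P_k$ are positive semidefinite, so $R_k\succ0$ by Assumption 1. All quantities are therefore continuous in $\lambda$. By causality, $\Theta_{it}=0$ for $t>k_i$.

For an arbitrary trajectory of (1), define the residual

$$
e_k=R_k^{1/2}(u_k-H_kx_k). \tag{6}
$$

It has the following properties.

**Lemma 1.**

(a) Every trajectory satisfies $y_i-y_i^M=\sum_t\Theta_{it}e_t$.

(b) Every trajectory on $[t,N]$ with $w_{t+1}=\dots=w_N=0$ and arbitrary $x_t$ satisfies $e_t=\sum_{j:k_j\ge t}\lambda_j\Theta_{jt}^\top y_j$.

(c) The block matrix $W=[\sqrt{\lambda_i}\,\Theta_{it}]$ has orthonormal columns. For every $s$, its submatrix with $k_i\ge s>t$ has rank at most $n$.

*Proof.* [Proof of (a)] The differences $\delta x=x-x^M$ and $\delta u=u-u^M$ obey (1) with zero noise. Moreover, $\delta u_k=H_k\delta x_k+R_k^{-1/2}e_k$. This is the system that defines $\Theta$.

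[Proof of (b)] Step 1 of the algorithm completes a square. When $w_{k+1}=0$,

$$
\sum_{i:k_i=k}\lambda_i|y_i|^2+x_{k+1}^\top P_{k+1}x_{k+1}=x_k^\top P_kx_k+|e_k|^2. \tag{7}
$$

Sum (7) from $t$ to $N-1$ and polarize. Any two noise-free trajectories on $[t,N]$ then satisfy

$$
\sum_{j:k_j\ge t}\lambda_j\,y_j'^\top y_j=x_t'^\top P_tx_t+\sum_{k\ge t}e_k'^\top e_k. \tag{8}
$$

Choose $x_t'=0$, $e_t'=a$, and $e_k'=0$ for $k>t$. Then $y_j'=\Theta_{jt}a$, and (b) follows because $a$ is arbitrary.

[Proof of (c)] Equation (8) with $t=0$ and zero initial states gives $W^\top W=I$. Residuals before time $s$ affect outputs at or after time $s$ only through $x_s\in\mathbb R^n$. ∎

The certificate (5) involves the norms of the blocks of $W$. For a general matrix with orthonormal columns, passing to these norms can increase the spectral norm by the square root of the matrix size. The rank condition prevents this.

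**Lemma 2.** Let $W=[W_{it}]$ have block rows with times $k_i\in\{0,\dots,N\}$, and block columns of width $m$ indexed by distinct times $t\in\{0,\dots,N\}$. Suppose that $\|W\|\le1$, that $W_{it}=0$ for $t>k_i$, and that each submatrix $W^{(s)}=[W_{it}]_{k_i\ge s>t}$ has rank at most $n$. Then the scalar matrix $T=[\,\|W_{it}\|\,]$ satisfies

$$
\|T\|\le\gamma:=\sqrt m+\min\big\{2n,\ \sqrt n\,\lceil\log_2(N+1)\rceil\big\}. \tag{9}
$$

*Proof.* Since $T$ is nonnegative, it suffices by continuity to bound $a^\top Tb$ for unit vectors $a,b$ with positive entries.

Each block column has squared Frobenius norm at most $m$. By Cauchy–Schwarz, the terms with $k_i=t$ contribute at most

$$
\sqrt m\sum_tb_t\Big(\sum_{i:k_i=t}a_i^2\Big)^{1/2}\le\sqrt m .
$$

It remains to bound $S=\sum_{k_i>t}a_ib_t\|W_{it}\|$.

[The bound $2n$] Divide $[0,1)$ into consecutive intervals of lengths $a_i^2$, in order of nondecreasing $k_i$. Let $i(\xi)$ be the index of the interval containing $\xi$. Define $t(\eta)$ in the same way from the lengths $b_t^2$, in order of increasing $t$. Writing $S$ as a double integral and setting $c=\xi+\eta$ gives

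$$
S=\int_0^2\int_{E_c}\frac{\|W_{i(\xi),\,t(c-\xi)}\|}{a_{i(\xi)}\,b_{t(c-\xi)}}\,d\xi\,dc, \tag{10}
$$

where $E_c$ is the set of $\xi\in[0,1)$ with $c-\xi\in[0,1)$ and $k_{i(\xi)}>t(c-\xi)$.

Fix $c$ with $E_c\neq\emptyset$. Let $s$ be the minimum of $k_{i(\xi)}$ on $E_c$, attained at $\xi_0$. We claim that $t(c-\xi)<s$ throughout $E_c$. If $\xi\ge\xi_0$, then $t(c-\xi)\le t(c-\xi_0)<s$. If $\xi<\xi_0$, then $t(c-\xi)<k_{i(\xi)}\le s$. Thus every block in the inner integral belongs to the single matrix $W^{(s)}$.

Take a singular value decomposition $W^{(s)}=\sum_r\sigma_rg_rh_r^\top$. It has at most $n$ terms, with $\sigma_r\le1$ and unit vectors $g_r,h_r$. Denoting their blocks by $g_{r,i}$ and $h_{r,t}$, we have $\|W_{it}\|\le\sum_r|g_{r,i}||h_{r,t}|$.

The step functions $|g_{r,i(\xi)}|/a_{i(\xi)}$ and $|h_{r,t(\eta)}|/b_{t(\eta)}$, extended by zero, have unit $L^2$ norm. By Cauchy–Schwarz, the inner integral in (10) is at most $n$. Hence $S\le2n$.

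[The logarithmic bound] Classify each pair $k_i>t$ by the highest binary digit in which the two times differ. There are at most $\lceil\log_2(N+1)\rceil$ classes.

Each class is a union of rectangles with disjoint row sets and disjoint column sets. Each rectangle is a submatrix of some $W^{(s)}$, so its Frobenius norm is at most $\sqrt n$. Applying Cauchy–Schwarz within each rectangle, and then across rectangles, bounds the contribution of the class by $\sqrt n$. ∎

Lemma 2 will control a weighted average of the numbers $f_i(\lambda)$. The next lemma converts this into control of their maximum.

**Lemma 3.** Let $f_1,\dots,f_q:\Delta\to[1,\infty)$ be continuous, with $\sum_i\lambda_if_i(\lambda)\le c$ on $\Delta$. Then some $\lambda\in\Delta$ satisfies $\max_if_i(\lambda)\le c+1$.

*Proof.* Set $\delta=1/(c+1)$. The continuous map

$$
\lambda_i\mapsto\frac\delta q+(1-\delta)\frac{\lambda_if_i(\lambda)}{\sum_j\lambda_jf_j(\lambda)}
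$$

sends the compact convex set $\{\lambda\in\Delta:\lambda_i\ge\delta/q\text{ for all }i\}$ into itself. By Brouwer's theorem, it has a fixed point. There, $\lambda_i\ge(1-\delta)\lambda_if_i(\lambda)/c$, so $f_i(\lambda)\le c/(1-\delta)=c+1$. ∎

### B. Comparison with Every Causal Policy

For history-affine competitors, the result also covers nonintegrable and nonrandom noise. Write $w^{[t]}=(w_0,\dots,w_t,0,\dots,0)$. We call a seminorm $\nu$ on linear forms in $w$ *truncation-monotone* if replacing a form $\ell(w)$ by $\ell(w^{[t]})$ never increases it.

**Theorem 1.** Suppose Assumption 1 holds. With $\gamma$ as in (9), let

$$
\kappa=2+\gamma^2\le2+(2n+\sqrt m)^2.
$$

There are weights $\lambda\in\Delta$, depending only on the matrices in (1)–(2), for which the gains of Algorithm 1 have the following properties.

(a) For every martingale-difference noise, every causal policy, and every admissible $\rho$,

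$$
\max_i\rho(|y_i^M|)\le\kappa\max_i\rho(|y_i|).
$$

(b) For every such noise and policy, and every convex nondecreasing $\varphi:[0,\infty)\to[0,\infty)$,

$$
\max_i\mathbb E\,\varphi(|y_i^M|/\kappa)\le\max_i\mathbb E\,\varphi(|y_i|).
$$

(c) If the outputs are scalar, then for every history-affine policy and every truncation-monotone seminorm $\nu$,

$$
\max_i\nu(y_i^M)\le\kappa\max_i\nu(y_i).
$$

For arbitrary positive weights, the same statements hold with $\kappa$ replaced by $\max_if_i(\lambda)$.

*Proof.* [Choice of weights] For $\lambda\in\Delta$, put $T_{it}=\sqrt{\lambda_i}\|\Theta_{it}\|$. Lemmas 1(c) and 2 give $\|T\|\le\gamma$. Therefore,

$$
\sum_i\lambda_if_i(\lambda)=1+\sum_t\Big(\sum_i\lambda_i\|\Theta_{it}\|\Big)^2=1+|T^\top\sqrt\lambda|^2\le1+\gamma^2 .
$$

Lemma 3 provides weights with $f_i(\lambda)\le\kappa$ for all $i$. This is the only property of the weights used below.

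[Proof of (a) and (b)] Fix $t$. For $k\ge t$, the pairs $(\mathbb E[x_k\mid\mathcal F_t],\mathbb E[u_k\mid\mathcal F_t])$ form a noise-free trajectory that starts at $(x_t,u_t)$. Lemma 1(b) gives

$$
e_t=\sum_j\lambda_j\Theta_{jt}^\top\,\mathbb E[y_j\mid\mathcal F_t]. \tag{11}
$$

Substituting into Lemma 1(a) yields

$$
y_i^M=y_i-\sum_{t,j}\lambda_j\Theta_{it}\Theta_{jt}^\top\,\mathbb E[y_j\mid\mathcal F_t]. \tag{12}
$$

Hence, almost surely,

$$
|y_i^M|\le|y_i|+\sum_{t,j}\lambda_j\|\Theta_{it}\|\|\Theta_{jt}\|\;\mathbb E\big[|y_j|\,\big|\,\mathcal F_t\big]. \tag{13}
$$

The coefficients on the right are deterministic and sum to $f_i(\lambda)\le\kappa$. Definition 1 now gives (a).

After division by $\kappa$, the right side of (13) is a convex combination of $|y_i|$, the conditional expectations, and zero. Convexity, monotonicity, and the conditional Jensen inequality give (b).

[Proof of (c)] Run the history-affine policy on $w^{[t]}$. This leaves $(x_t,u_t)$ unchanged and produces a noise-free trajectory after time $t$. Thus (11) and (12) hold as identities of linear forms, with $y_j(w^{[t]})$ in place of $\mathbb E[y_j\mid\mathcal F_t]$. The factors $\Theta_{it}\Theta_{jt}^\top$ are now scalars. Apply $\nu$, and use the triangle inequality and truncation monotonicity. ∎

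### C. Exact Chance Constraints

Let $z_k=(x_k,u_k)$, with $z_N=x_N$. Consider the one-sided constraints

$$
\mathbb P(a_i^\top z_{k_i}\le r_i)\ge1-\epsilon_i,\qquad 0<\epsilon_i<\tfrac12, \tag{14}
$$

where $r_i>0$ is the slack of the nominal trajectory.

**Corollary 1.** Suppose the outputs $a_i^\top z_{k_i}$ satisfy Assumption 1, and consider any of the following models.

(a) The $w_k$ are independent symmetric $\alpha$-stable vectors, with $1\le\alpha\le2$.

(b) The $w_k$ are independent centered Gaussian vectors. Their sequence of covariances lies in a given bounded set, and (14) must hold for each member of that set.

(c) The inequalities in (14) must hold for all $w$ in a bounded symmetric set that is closed under every truncation $w\mapsto w^{[t]}$.

If a history-affine policy is feasible, then a Markovian policy with the same nominal trajectory is feasible when the noise is multiplied by $1/\kappa$. If the $\epsilon_i$ are equal, one gain sequence serves all these models.

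*Proof.* In (a), the form $\sum_k\ell_k^\top w_k$ is symmetric stable with scale

$$
\nu(\ell)=\Big(\sum_k\int|\ell_k^\top\theta|^\alpha\,\Gamma_k(d\theta)\Big)^{1/\alpha},
$$

where $\Gamma_k$ is a spectral measure of $w_k$ [15, Ch. 2]. For $\alpha\ge1$, this is a truncation-monotone seminorm. In (b), let $\nu$ be the supremum of the standard deviation. In (c), let it be the supremum of $|\ell(w)|$. These are also truncation-monotone seminorms.

In each case, constraint $i$ is equivalent to $\nu(c_ia_i^\top z_{k_i}/r_i)\le1$. Here $c_i$ is the $(1-\epsilon_i)$-quantile of the standard law in (a) and (b), and $c_i=1$ in (c). Apply Theorem 1(c).

When the $\epsilon_i$ are equal, the $c_i$ form a common factor, which can be absorbed into $\nu$. ∎

The set in (b) may couple different times. Boxes and budgeted uncertainty sets are examples of (c).

### D. Static Gains for Time-Invariant Plants

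Now let $A_k=A$ and $B_k=B$ for all $k\ge0$, with outputs $y_{i,k}=C_ix_k+D_iu_k$ for $i=1,\dots,q$.

**Theorem 2.** Suppose $(A,B)$ is stabilizable and the matrix obtained by stacking all $[C_i\ D_i]$ has full column rank. Put $\bar\gamma=2n+\sqrt m$. There is a stabilizing static gain $H$ such that

$$
\sup_{i,k}\rho(|y^M_{i,k}|)\le(2+\bar\gamma^2)\sup_{i,k}\rho(|y_{i,k}|)
$$

for every martingale-difference noise, every admissible $\rho$, and every causal policy with $\sup_{i,k}\mathbb E|y_{i,k}|<\infty$. The regulator with equal weights satisfies the same inequality with factor $1+\sqrt q\,\bar\gamma^2$.

*Proof.* For $\lambda\in\Delta$, the stage cost is positive definite. The algebraic Riccati equation therefore has a stabilizing solution $P\succ0$, and (7) holds with constant matrices.

The optimal cost $x^\top Px$ is finite and concave in $\lambda$ on the open positive orthant, so $P$ is continuous. Let $\Theta_{i,s}$ be the response from $e_t$ to $y_{i,t+s}$. It decays exponentially in $s$, locally uniformly in $\lambda$. Hence $\tau_i=\sum_{s\ge0}\|\Theta_{i,s}\|$ is continuous in $\lambda$.

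By (7), the weighted response matrix on times $0,\dots,N$ has norm at most one, and its rank condition holds as before. Apply Lemma 2 with row coefficients $a_i\ge0$, constant in time, and column coefficients equal to one:

$$
\sum_ia_i\sqrt{\lambda_i}\sum_{s=0}^N(N+1-s)\|\Theta_{i,s}\|\le\bar\gamma\,|a|\,(N+1).
$$

Divide by $N+1$, let $N\to\infty$, and maximize over unit vectors $a$. This gives

$$
\sum_i\lambda_i\tau_i^2\le\bar\gamma^2,\qquad\text{and hence}\qquad\sum_i\lambda_i\tau_i\le\bar\gamma. \tag{15}
$$

On a finite interval ending at time $N$, the polarized identity (8) has the boundary term $x_N'^\top P\,\mathbb E[x_N\mid\mathcal F_t]$. This term tends to zero in $L^1$, because $x_N'$ decays exponentially and $\mathbb E|x_N|$ is bounded by the rank assumption. Thus (11)–(13) remain valid. The coefficients in (13) sum to at most

$$
f_i=1+\tau_i\sum_j\lambda_j\tau_j .
$$

By (15), $\sum_i\lambda_if_i\le1+\bar\gamma^2$, and Lemma 3 proves the first claim. For $\lambda_i=1/q$, (15) gives $\tau_i\le\sqrt q\,\bar\gamma$, which proves the second. ∎

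Giving equal weights to outputs normalized by their limits is Bryson's rule [16]. Theorem 2 thus gives that rule a distribution-free guarantee against nonlinear feedback.

### E. Discussion

*1) Relation to the Gaussian Result:* The gain in [1] depends on the noise covariances and loses nothing, in either feasibility or quadratic cost. Theorem 1 loses a factor $\kappa$ and needs no noise model. It concerns the constraints, and makes no claim about a separate quadratic cost. Both controllers store $N$ gain matrices.

*2) The Weights Matter:* Equal weights can fail for time-varying problems. Take $x_{k+1}=x_k+u_k/\sqrt N$, with outputs $u_0,\dots,u_{N-1},x_N$ and initial state $\pm\sqrt N$. The input $u_k=\mp1$ keeps all outputs in $[-1,1]$. The equal-weight regulator ends at $|x_N|=\sqrt N/2$.

*3) A Common Risk Measure Is Needed:* Let $x_1=w_0+w_1$ and $x_2=x_1+u_1$, with independent symmetric noises. Let $|w_0|=1$, and let $|w_1|$ equal $L$ with probability $L^{-2}$ and zero otherwise. The policy $u_1=-x_0$ achieves $|u_1|\le1$ and $\mathbb E|x_2|=1/L$.

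Now consider $u_1=hx_1$. If $|h|\ge1/2$, then $\operatorname{ess\,sup}|u_1|\ge L/2$. Otherwise, $\mathbb E|x_2|\ge1/2$. One of the two bounds is exceeded by a factor of at least $L/2$.

## IV. Lower Bounds

### A. The Quadratic Order Is Sharp for Static Gains

We use bounded martingales that follow a prescribed path with positive probability.

**Lemma 4.** Let $V_0,\dots,V_T$ be vectors or sequences with entries in $[-\frac12,\frac12]$, and put $V_{-1}=0$. There is a mean-zero martingale $Y_0,\dots,Y_T$, with finitely many outcomes and entries in $[-1,1]$, such that $Y_t=V_t$ for all $t$ with positive probability. Any entry on which $V_t$ and $V_{t-1}$ agree is unchanged from $Y_{t-1}$ to $Y_t$.

*Proof.* Start at $V_{-1}$. From $V_{t-1}$, move to $V_t$ with probability $1/3$. Otherwise, move to $(3V_{t-1}-V_t)/2$ and remain there forever. ∎

Consider the single-input plant

$$
A=\operatorname{diag}(1/\beta_r),\qquad B=(\varepsilon_r/\beta_r)_{r=1}^n,\qquad \varepsilon_r=100^{-r},\quad\beta_r=1-\varepsilon_r. \tag{16}
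$$

Its outputs are the input and the $n$ state coordinates. It is controllable, so Theorem 2 applies.

**Theorem 3.** For the plant (16) and every static gain $H$, there are a bounded martingale-difference noise and a state-history policy with the following properties. The policy keeps every output in $[-1,1]$ at all times. Under $H$, some output exceeds $n^2/2$ in absolute value with positive probability.

*Proof.* If $H$ is not stabilizing, then $\sum_s\|(A+BH)^s\|=\infty$. Independent noise uniform on $\{-\delta,\delta\}^n$ then drives the state to arbitrarily large values with positive probability. For small $\delta$, a stabilizing gain meets all constraints under this noise.

Assume from now on that $H=(H_1,\dots,H_n)$ is stabilizing. Each $H_r$ is nonzero, since otherwise $1/\beta_r$ would be an eigenvalue of $A+BH$. Define the sequences

$$
\theta_0=1,\qquad\theta_s=H(A+BH)^{s-1}B\quad(s\ge1),\qquad
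\sigma_s=\mathbf 1_{s=0}+\sum_rH_r\varepsilon_r\beta_r^s\quad(s\ge0).
$$

**Step 1: The product $\|\theta\|_1\|\sigma\|_1$ is large.** Let $\hat\theta(z)=\sum_s\theta_sz^s$. The matrix inversion lemma gives

$$
\frac1{\hat\theta(z)}=1-zH(I-zA)^{-1}B=1+\sum_r\frac{H_r\varepsilon_rz}{z-\beta_r}.
$$

Taking the residue at $\beta_r$ shows that $\hat\theta'(\beta_r)=1/(H_r\varepsilon_r\beta_r)$. Consequently,

$$
\frac1{|H_r|}\le\sum_s|\theta_s|\,s\varepsilon_re^{-s\varepsilon_r}.
$$

For fixed $s$, we bound $\sum_rs\varepsilon_re^{-s\varepsilon_r}$. At most one of the numbers $s\varepsilon_r$ lies in $[0.1,10)$, and it contributes at most $1/e$. The smaller ones contribute less than $0.102$ in total, and the larger ones less than $0.001$. The sum is therefore below $1/2$.

It follows that $\sum_r1/|H_r|\le\|\theta\|_1/2$. By Cauchy–Schwarz,

$$
\|\theta\|_1\sum_r|H_r|\ge2n^2. \tag{17}
$$

Next, $s\mapsto\varepsilon_r\beta_r^s$ is a probability distribution. Its mass on $J_r=\{s:0.1/\varepsilon_r\le s<10/\varepsilon_r\}$ is

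$$
\beta_r^{0.1/\varepsilon_r}-\beta_r^{10/\varepsilon_r}\ge0.9-e^{-10}>\tfrac78 .
$$

The sets $\{0\},J_1,\dots,J_n$ are disjoint. On each set, bound $|\sigma_s|$ below by the magnitude of the corresponding term minus the magnitudes of all the others. Summing gives $\|\sigma\|_1\ge\frac34(1+\sum_r|H_r|)$. Together with (17) and $\|\theta\|_1\ge1$, this yields

$$
\|\theta\|_1\|\sigma\|_1\ge\tfrac32n^2+\tfrac34. \tag{18}
$$

**Step 2: A noise realizes this product.** Fix $T$. For $0\le t\le T$, define sequences indexed by $k\ge0$:

$$
V_t(k)=\begin{cases}\frac12\operatorname{sgn}(\theta_{T-t})\operatorname{sgn}(\sigma_{k-t}),&k\ge t,\\ V_{t-1}(k),&k<t.\end{cases}
$$

Let $Y_t$ be the martingale of Lemma 4, held constant after time $T$, and let $\mathcal F_t$ be its natural filtration. Set

$$
u_t=Y_t(t),\qquad x_{t,r}=-\sum_{s\ge0}\varepsilon_r\beta_r^s\,Y_t(t+s).
$$

All these values lie in $[-1,1]$. The martingale property gives

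$$
x_{t,r}=-\varepsilon_ru_t+\beta_r\,\mathbb E[x_{t+1,r}\mid\mathcal F_t].
$$

Thus $(x,u)$ solves (1) for the bounded martingale-difference noise $w_0=x_0$, $w_{t+1}=x_{t+1}-\mathbb E[x_{t+1}\mid\mathcal F_t]$.

We have $u_t-Hx_t=\sum_s\sigma_sY_t(t+s)$. As in Lemma 1(a),

$$
u_T-u_T^M=\sum_{t=0}^T\theta_{T-t}(u_t-Hx_t).
$$

On the event that $Y_t=V_t$ for all $t\le T$, it follows that

$$
|u_T^M|\ge\tfrac12\|\sigma\|_1\sum_{s=0}^T|\theta_s|-\tfrac12 .
$$

By (18), the right side tends to at least $\frac34n^2-\frac18>\frac12n^2$ as $T\to\infty$. Choose $T$ so that it exceeds $n^2/2$.

Finally, $u_t$ is a function of $x_0,\dots,x_t$ provided the two branches in Lemma 4 give different states at each step. If they coincide at time $t$, move the entry $V_t(t)$ and its later copies slightly toward zero. This separates the two states and leaves the states at other times unchanged. A sufficiently small change preserves the strict inequality. ∎

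For single-input plants, the best worst-case factor in Theorem 2 therefore lies between $n^2/2$ and $4n^2+4n+3$.

### B. Time-Varying Gains

When $m\le n$, Theorem 1 also gives $\kappa=O(n\log^2(N+1))$. The next result shows that this is tight up to logarithmic factors at $N=n$.

**Proposition 1.** Let $n$ be a power of two. There is an instance with $m=1$ and $N=n$, satisfying Assumption 1, on which no gain sequence satisfies Theorem 1(a) with a factor below $n/4$.

*Proof.* Let $b_0,\dots,b_{n-1}$ be an orthonormal basis with entries $\pm n^{-1/2}$. Take $A_k=I$ and $B_k=b_k$. The outputs are $u_k/n^2$ and the coordinates of $x_N$. Let $\rho$ be the essential supremum, and fix any gains $H_k$.

Suppose first that $|H_kb_k|<1/2$ for some $k$. Let the only noise be $w_k=\pm n^2b_k$, with equal probabilities. The single input $u_k=-b_k^\top x_k$ cancels it and meets all constraints. Under the given gains, $|b_k^\top x_N^M|=n^2|1+H_kb_k|\ge n^2/2$. Some coordinate of $x_N^M$ then has magnitude at least $n^{3/2}/2$.

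Otherwise, $\|H_k\|_1\ge\sqrt n/2$ for every $k$. Put

$$
\theta_k=(I+b_{N-1}H_{N-1})\cdots(I+b_{k+1}H_{k+1})\,b_k .
$$

Since $b_k^\top\theta_k=1$, we have $\|\theta_k\|_1\ge\sqrt n$. Averaging over coordinates gives an index $i$ with $\sum_k|\theta_{k,i}|\|H_k\|_1\ge n/2$.

Apply Lemma 4 with $V_k=\frac12\operatorname{sgn}(\theta_{k,i})\operatorname{sgn}(H_k^\top)$ for $k<N$, and $V_N=0$. Let $w_k=Y_k-Y_{k-1}$, where $Y_{-1}=0$. The zero input gives $x_k=Y_k$ and meets all constraints. Under the given gains,

$$
x_N^M=Y_N+\sum_k\theta_kH_kY_k .
$$

On the prescribed path, coordinate $i$ of this vector is at least $n/4$. ∎

### C. The Threshold for Stable Noise

The preceding bounds use dependent noise chosen after the gain. In the next result, the noise is independent and the designer knows its law.

**Proposition 2.** There are single-input instances, satisfying Assumption 1 and driven by independent symmetric $\alpha$-stable noise, on which a history-affine policy gives every output scale at most one, while every Markovian policy gives some output scale at least

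(a) $L^{1/\alpha}/(L+1)$, where $0<\alpha<1$, $n=1$, and $N=2L$ for any integer $L\ge1$;

(b) $c\,n^{1/\alpha-1/2}$, where $1\le\alpha<2$, $n$ is arbitrary, $N=4n$, and $c>0$ is an absolute constant.

*Proof.* Choose unit vectors $g_0,\dots,g_{L-1}\in\mathbb R^n$, and set $N=2L$ and $A_k=I$. For $k<L$, let $B_k=0$ and $w_k=g_k\xi_k$, where the $\xi_k$ are independent standard symmetric stable variables. Let all later noise vanish, and put $B_{L+j}=g_j$. The outputs are all inputs and the coordinates of $x_N$.

The policy $u_{L+j}=-g_j^\top(x_j-x_{j-1})=-\xi_j$, with $x_{-1}=0$ and earlier inputs zero, gives $x_N=0$. Its outputs have scale at most one.

Under a Markovian policy, $u_{L+j}=h_j^\top x_L$ for some vectors $h_j$, and $x_N=\Psi x_L$ with $\Psi=I+\sum_jg_jh_j^\top$. Taking traces gives

$$
n=\operatorname{Tr}\Psi-\sum_jh_j^\top g_j .
$$

Hence some $h_j$ or some row of $\Psi$ has norm at least $n/(n+L)$. Call this vector $h$. The corresponding output has scale $(\sum_j|h^\top g_j|^\alpha)^{1/\alpha}$.

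[Proof of (a)] Take $n=1$ and $g_j=1$.

[Proof of (b)] Kashin's theorem [17] states that there is an absolute constant $c_0>0$ such that, for every $n$, some orthogonal $n\times n$ matrix $O$ satisfies $\|h\|_1+\|Oh\|_1\ge c_0\sqrt n\,|h|$ for all $h$. Let the $g_j$ be the $2n$ rows of $I$ and $O$. By Hölder's inequality, the scale is at least

$$
(2n)^{1/\alpha-1}c_0\sqrt n/3\ge(c_0/6)\,n^{1/\alpha-1/2}. \qquad∎
$$

Stable noise thus has three regimes. At $\alpha=2$, history can be removed without loss [1]. For $1\le\alpha<2$, the worst-case loss grows with the dimension but is bounded in the horizon. For $\alpha<1$, it grows with the horizon even for a scalar plant.

## V. Extension to Output Feedback

Let $\mathcal G_k\subseteq\mathcal F_k$ be a fixed filtration describing the available information. For measurements $M_kx_k+\eta_k$, with $\eta_k$ adapted to $\mathcal F_k$, take the filtration generated by the measurements of the uncontrolled system. Any deterministic output-feedback policy generates this same filtration, because the contribution of past inputs can be subtracted.

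**Theorem 4.** With the gains of Theorem 1, let

$$
u_k^M=H_k\,\mathbb E[x_k^M\mid\mathcal G_k].
$$

For every martingale-difference noise, statements (a) and (b) of Theorem 1 hold against every causal policy adapted to $\mathcal G_k$.

*Proof.* Redefine $e_k=R_k^{1/2}(u_k-H_k\mathbb E[x_k\mid\mathcal G_k])$. The difference $\delta x_k=x_k-x_k^M$ is a linear function of past inputs, so it is $\mathcal G_k$-measurable. Hence $\delta u_k=H_k\delta x_k+R_k^{-1/2}e_k$, and Lemma 1(a) still holds.

For $k\ge t$, we have $\mathbb E[w_{k+1}\mid\mathcal G_t]=0$. Conditioning on $\mathcal G_t$ therefore gives a noise-free trajectory whose residual at time $t$ is $e_t$. Equations (11)–(13) follow with $\mathcal G_t$ in place of $\mathcal F_t$. ∎

The estimator depends on the noise law and may be nonlinear. The gain remains independent of that law.

## VI. Extension to Total Control Effort

Spacecraft applications concern the distribution of the total effort $\sum_k|u_k|$, for which [1] uses a stagewise surrogate. A different choice of weights treats such sums directly. Define

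$$
J=\sum_i|y_i|,
$$

where the outputs may include both the inputs and weighted state errors.

**Proposition 3.** Under Assumption 1, there is a gain sequence, depending only on the matrices in (1)–(2), such that

$$
\big(\mathbb E\,(J^M)^p\big)^{1/p}\le p\,\kappa\,\big(\mathbb E\,J^p\big)^{1/p}
$$

for every $1\le p<\infty$, every martingale-difference noise, and every causal policy.

*Proof.* For $\omega\in\Delta$, run Algorithm 1 with $\lambda_j=1/\omega_j$. Define

$$
c_{jt}=\lambda_j\|\Theta_{jt}\|\sum_i\|\Theta_{it}\|,\qquad g_j(\omega)=1+\sum_tc_{jt}.
$$

With $T$ as in the proof of Theorem 1,

$$
\sum_j\omega_jg_j(\omega)=1+|T^\top\sqrt\omega|^2\le1+\gamma^2 .
$$

Lemma 3 gives $\omega$ with $g_j(\omega)\le\kappa$ for all $j$.

Put $Z_t=\sum_jc_{jt}|y_j|$, so that $\sum_tZ_t\le(\kappa-1)J$. Summing (13) over $i$ gives

$$
J^M\le J+\sum_t\mathbb E[Z_t\mid\mathcal F_t].
$$

The dual form of Doob's inequality [18] states that, for nonnegative $Z_t$ and $1\le p<\infty$,

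$$
\Big\|\sum_t\mathbb E[Z_t\mid\mathcal F_t]\Big\|_{L^p}\le p\,\Big\|\sum_tZ_t\Big\|_{L^p}.
$$

The resulting factor is $1+p(\kappa-1)\le p\kappa$. ∎

## VII. Conclusions

The lossless removal of history in [1] has an approximate counterpart that requires no noise model. For two-sided constraints satisfying Assumption 1, one linear-quadratic regulator is within a factor $2+(2n+\sqrt m)^2$ of every causal policy, for all martingale-difference noises and any common admissible risk measure. For static gains on time-invariant plants, the order $n^2$ is sharp. For exact chance constraints under independent symmetric stable noise, a horizon-independent comparison with history-affine policies exists precisely when $\alpha\ge1$.

Three questions remain open here: whether the time-varying weights can be found in polynomial time, where the best horizon-independent factor for time-varying gains lies between $n$ and $n^2$, and whether independent noise permits a smaller order.
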